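# Impact Laws for Relaxed and Accelerated ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

França, Robinson and Vidal modelled relaxed ADMM with Nesterov or heavy ball momentum by second-order differential inclusions, in the limit of a large penalty $\rho$. At a hard constraint, such an inclusion does not say how the trajectory rebounds. We determine the rebound that the algorithms select, for a smooth convex feasible set and an invertible constraint matrix. If the relaxation parameter is $\alpha=\sin^2(\pi/\ell)$ for an integer $\ell\ge2$, every limit trajectory obeys Newton's impact law with coefficient $\cos^\ell(\pi/\ell)$, and the continuous limit exists for analytic data. For every other $\alpha\in(0,2)$, one transversal impact destroys the continuous limit. Near a constrained minimizer, a limit survives in distribution when $\rho$ is drawn at random: it is a bouncing process with independent, identically distributed restitution coefficients. Finally, for linear inequalities, accelerated ADMM rebounds from a facet of small leverage at nearly 18 times its incoming normal speed.

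## 1 Introduction

**Continuous limits of accelerated ADMM.** Building on the differential equation for Nesterov's method [2] and on fast ADMM [3], França, Robinson and Vidal [1] combined momentum with relaxation in the alternating direction method of multipliers (ADMM). For the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax\in C,\tag{1}$$

with $\Pi$ the projection onto the closed convex set $C\subset\mathbb R^m$, their updates read

$$\begin{aligned}
x_{k+1}&=\arg\min_x\big\{f(x)+\tfrac\rho2\|Ax-\hat z_k+\hat u_k\|^2\big\},\\
y_{k+1}&=\alpha Ax_{k+1}+(1-\alpha)\hat z_k+\hat u_k,\\
z_{k+1}&=\Pi(y_{k+1}),\qquad u_{k+1}=y_{k+1}-z_{k+1}.
\end{aligned}\tag{2}$$

Here $\alpha\in(0,2)$, and a hat denotes extrapolation, $\hat z_k=z_k+\gamma_k(z_k-z_{k-1})$. Put $\epsilon=\rho^{-1/2}$. The choice $\gamma_{k+1}=k/(k+r)$ with $r\ge3$ is called R-A-ADMM, and $\gamma_k=1-r\epsilon$ with $r>0$ is called R-HB-ADMM. On the time scale $t=k\epsilon$, the model derived in [1] is

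$$\alpha^{-1}A^TA\big(\ddot X+\dot\eta\dot X\big)\in-\partial\Phi(X),\tag{3}$$

where $\eta=r\log t$ or $\eta=rt$, respectively, and $\Phi$ is $f$ plus the indicator of the feasible set. Differential inclusions for other ADMM variants appear in [4].

**Impacts.** A trajectory that reaches the boundary with nonzero normal velocity must change its velocity instantly, and (3) allows any outgoing normal speed. Mechanics supplies the missing information through an impact law [5–7]. Newton's law reverses the normal velocity and multiplies it by a *restitution coefficient* $e$.

Paoli and Schatzman designed penalty approximations [8] and time-stepping schemes [9] that realize a prescribed $e$. In optimization, solutions with shocks have been constructed by regularizing the objective [10, 11], and Muehlebach and Jordan [12] build algorithms that take a restitution coefficient as a parameter. The updates (2) contain no such parameter. We ask which impact law they follow.

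| setting | restitution coefficient | behaviour as $\rho\to\infty$ |
|---|---|---|
| $\alpha=\sin^2(\pi/\ell)$ | $\cos^\ell(\pi/\ell)$ | deterministic limit |
| other $\alpha\in(0,1)$ | uniform on the interval (10) | limit only in distribution |
| $\alpha\in(1,2)$ | has a density on $[0,\alpha-1]$ | limit only in distribution |
| $\alpha=1$, $Ax\ge b$, small leverage | close to $17.95$ | energy gain at impact |

Table 1: Impact laws of R-A-ADMM and R-HB-ADMM. The first three rows concern an invertible $A$ and a smooth boundary. Theorems 4–8 give the precise hypotheses.

**Paper contributions.** Our answer is summarized in Table 1. In (3), the relaxation parameter only scales the force. We show that it also decides whether a continuous limit exists. We call

$$\alpha=\sin^2(\pi/\ell),\qquad \ell=2,3,4,\dots$$

the *resonant* values. For example, $\alpha=1,\frac34,\frac12,\frac14$ give $e=0,\frac18,\frac14,\frac{27}{64}$. At every other value, the rebound depends on where the impact falls between two iterations, however large $\rho$ is. We prove that these successive phases become independent, although the only random input is the single number $\rho$. We also show that a rectangular $A$ can produce impacts that violate the convergence bound of the model (3).

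For $\alpha=1$ and invertible $A$, the iteration is essentially the inelastic scheme of [9], so the value $e=0$ is not new. Our compactness argument is the standard one for such schemes. The way randomness enters is an instance of Poincaré's method of arbitrary functions [13], and stochastic limits of nearly elastic systems arise by a different mechanism in [14]. To our knowledge, the resonance condition, the limit with independent coefficients and the constant $17.95$ are new.

**Preliminaries and notation.** We initialize (2) with $z_0=z_{-1}=Ax_0$ and $u_0=u_{-1}=0$, and set $\gamma_0=0$. Let $X^\rho$ be the piecewise linear curve with $X^\rho(k\epsilon)=x_k$. A *limit trajectory* is a locally uniform limit of $X^\rho$ along a sequence $\rho\to\infty$. All theorems apply to both choices of momentum. In Sections 2 and 3 we assume the following.

**Assumption 1.** *The function $f$ is convex and $C^2$, with Lipschitz gradient. The matrix $A$ is invertible. The set $C$ is closed and convex with $C^3$ boundary, and $Ax_0\in\operatorname{int}C$.*

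Replacing $x$ by $Ax$, we then take $A=I$. In the original variables, normals are understood in the metric $A^TA$. Let $\delta$ be the signed distance to $\partial C$, positive inside. It is $C^3$ near $\partial C$, and $\nu=\nabla\delta$ extends the inner unit normal. Inside $C$, the model is the *free equation*

$$\ddot X+\dot\eta\dot X+\alpha\nabla f(X)=0.\tag{4}$$

**Definition 2** (Motion)**.** *Let $I\subset[0,1]$. A motion with coefficients in $I$ is a locally Lipschitz curve $X:[0,\infty)\to C$ with $X(0)=x_0$, $\dot X(0^+)=0$ and $\dot X$ of locally bounded variation, such that*

$$d\dot X+\big(\dot\eta\dot X+\alpha\nabla f(X)\big)dt=\nu(X)\,d\mu\tag{5}$$

*for a measure $\mu\ge0$ carried by $\{t:X(t)\in\partial C\}$, and such that at every time in this set*

$$\langle\nu,\dot X(t^+)\rangle=-e\,\langle\nu,\dot X(t^-)\rangle\quad\text{for some }e\in I.\tag{6}$$

Equation (5) is (3) in the sense of measures. It makes the tangential velocity continuous. A contact with $\langle\nu,\dot X(t^-)\rangle<0$ is called *transversal*, or an *impact*.

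## 2 A Single Impact

### 2.1 ADMM as a Relaxed Projection

Set $w_k=z_k+(1-\alpha)u_k$ and $T=(1-\alpha)\mathrm{Id}+\alpha\Pi$. The first update in (2) says that $x_{k+1}+\epsilon^2\nabla f(x_{k+1})=\hat z_k-\hat u_k$. Substituting this into the others gives

$$y_{k+1}=\hat w_k-\alpha\epsilon^2\nabla f(x_{k+1}),\qquad w_{k+1}=T(y_{k+1})=y_{k+1}-\alpha u_{k+1}.\tag{7}$$

This is an inertial step followed by a relaxed projection, as in position based dynamics [15]. To isolate an impact, measure the distance to the boundary in units of one incoming step, and ignore force, damping and curvature. What remains is

$$\bar p_{k+1}=2\bar q_k-\bar q_{k-1},\qquad \bar q_{k+1}=T_1(\bar p_{k+1}),\qquad \bar q_{-1}=\psi+1,\quad\bar q_0=\psi,\tag{8}$$

where $T_1(p)=p-\alpha\min\{p,0\}$. We call $\psi\in[0,1]$ the *phase*. If $\bar p_k\ge0$ for all large $k$, the velocity $\bar V_k=\bar q_k-\bar q_{k-1}$ is eventually constant, and we denote its value by $e_\alpha(\psi)$.

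### 2.2 The Restitution Function

Let $\mathcal P_\alpha$ be the law of $e_\alpha(\psi)$ when $\psi$ is uniform on $[0,1]$. The next result is proved in Appendix A.

**Proposition 3.**

*(i) Let $\alpha=\sin^2\theta$ with $0<\theta<\pi/2$. Put $\ell=\lfloor\pi/\theta\rfloor$ and $s_k=\cos^{k-1}\theta\,\sin\theta\,\sin k\theta$. Then*

$$e_\alpha(\psi)=e_+-\min\{\psi s_\ell,\ (1-\psi)|s_{\ell+1}|\},\qquad e_+=-\cos^\ell\theta\,\cos\ell\theta,\tag{9}$$

*and $\mathcal P_\alpha$ is uniform on*

$$I_\alpha=\Big[e_+-\frac{s_\ell|s_{\ell+1}|}{s_\ell+|s_{\ell+1}|},\ e_+\Big]\subset(0,1).\tag{10}$$

*(ii) For $1\le\alpha<2$, put $I_\alpha=[0,\alpha-1]$. If $\alpha=1$, then $e_\alpha\equiv0$. If $\alpha>1$, then $e_\alpha$ is defined almost everywhere and $\mathcal P_\alpha$ has a density with support $I_\alpha$.*

*In particular, $I_\alpha$ is a single point if and only if $\alpha=\sin^2(\pi/\ell)$ for an integer $\ell\ge2$. That point is $\cos^\ell(\pi/\ell)$.*

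For $\alpha<1$, each step in contact rotates the state by $\theta$ and contracts it by $\cos\theta$, in suitable coordinates. The phase drops out exactly when half a turn takes a whole number of steps. Between resonances its effect can be large. For instance, $I_{0.9}=[1/26,\,2/25]$.

## 3 Continuous Limits with Impacts

We now return to the full algorithm. The proofs are in Appendices B and C.

### 3.1 The Impact Law

**Theorem 4.** *Let $\alpha\in(0,2)$. Every sequence $\rho\to\infty$ has a subsequence along which $X^\rho$ converges locally uniformly. Every limit trajectory is a motion with coefficients in $I_\alpha$.*

The theorem covers all contact times, including grazing contacts and accumulation points of impacts. The set $I_\alpha$ does not depend on $f$, $C$, $A$ or $r$.

### 3.2 Existence of the Limit

**Theorem 5.**

*(i) If $\alpha=\sin^2(\pi/\ell)$, every limit trajectory obeys Newton's law with $e=\cos^\ell(\pi/\ell)$. If moreover $f$ and $\partial C$ are real analytic, then $X^\rho$ converges locally uniformly on $[0,\infty)$ as $\rho\to\infty$.*

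*(ii) Let $\alpha\in(0,2)$ be nonresonant. Suppose that the solution of (4) starting at rest from $x_0$ meets $\partial C$, and that its first contact is transversal. Then every $e$ in the interior of $I_\alpha$ is the coefficient of the first impact of some limit trajectory. In particular, $X^\rho$ does not converge.*

Part (ii) includes every over-relaxed method, and so the range $\alpha\in(1.5,1.8)$ discussed in [1].

### 3.3 The Random Limit

Given $\mathbf e=(e_1,e_2,\dots)$ with entries in $(0,1)$, construct a curve $X^{\mathbf e}$ as follows. Start at rest from $x_0$ and follow (4) until the first contact $\tau_1$. Apply Newton's law with coefficient $e_1$, follow (4) until the next contact $\tau_2$, and continue in this way. We call $(e_1,\dots,e_{J-1})$ *nondegenerate* if $\tau_1,\dots,\tau_J$ are finite, these contacts are transversal, and

$$\partial\tau_{j+1}/\partial e_j\ne0\qquad(1\le j<J).$$

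In the algorithm, the $j$th *bounce* begins at the first index $k_j\ge k_{j-1}^+$ with $u_{k_j+1}\neq0$, where $k_0^+=0$. It ends at the first later index $k=k_j^+$ with $u_{k-1}=u_k=0$ and $\delta(z_k)>\delta(z_{k-1})$. Its coefficient is

$$e_j^\rho=\frac{\delta(z_{k_j^+})-\delta(z_{k_j^+-1})}{\delta(z_{k_j-1})-\delta(z_{k_j})},$$

which we set to zero if undefined. Fix any positive random variable $\rho_0$ that has a density.

**Theorem 6.** *Let $\alpha$ be nonresonant, and suppose that $\mathcal P_\alpha^{\otimes(J-1)}$-almost every $(e_1,\dots,e_{J-1})$ is nondegenerate. If $\rho=R\rho_0$ and $R\to\infty$, then $(e^\rho_1,\dots,e^\rho_J)$ converges in distribution to $\mathcal P_\alpha^{\otimes J}$.*

Near a constrained minimizer, we need to assume neither nondegeneracy nor analyticity, and the description holds for all time.

**Theorem 7.** *Let $\alpha\in(0,2)$. Suppose that (1) has a unique solution $x^\star$ and that $\nabla f(x^\star)\ne0$. There is a neighbourhood $U$ of $x^\star$ such that the following holds for every $x_0\in U\cap\operatorname{int}C$.*

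*(i) Each $\mathbf e\in I_\alpha^{\mathbb N}$ determines exactly one motion $X^{\mathbf e}$ with coefficients in $I_\alpha$ whose $j$th impact, if it occurs, has coefficient $e_j$. After a finite time this motion slides along $\partial C$.*

*(ii) If $\alpha=\sin^2(\pi/\ell)$, then $X^\rho\to X^{\mathbf e}$ locally uniformly, with $e_j=\cos^\ell(\pi/\ell)$ for all $j$.*

*(iii) If $\alpha$ is nonresonant, $\rho=R\rho_0$ and $R\to\infty$, then $X^\rho$ converges in distribution to $X^{\mathbf e}$ in the locally uniform topology, where the $e_j$ are independent with law $\mathcal P_\alpha$.*

We add two comments.

- The limiting process does not depend on the law of $\rho_0$. An arbitrarily small relative uncertainty in the penalty produces it.
- Independence comes from a separation of scales. Changing $\sqrt\rho$ by an amount of order $\rho^{(1-j)/2}$ moves the $j$th phase by order one and leaves the earlier phases asymptotically fixed.

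## 4 Linear Inequality Constraints

The impacts above all dissipate energy. This can fail when $A$ has more rows than columns. Let $A$ have full column rank and let $C=\{z:z\ge b\}$. The free equation is now $A^TA(\ddot X+\dot\eta\dot X)=-\alpha\nabla f(X)$. The *leverage* of the row $A_i$ is

$$\sigma^2=A_i(A^TA)^{-1}A_i^T.$$

The leverages sum to $n$, so most are small when $m\gg n$. Let $s_\star\approx3.9266$ be the root of $\tan s=\tanh s$ in $(\pi,3\pi/2)$, and put

$$e_\star=-\cosh s_\star\cos s_\star\approx17.95.\tag{11}$$

**Theorem 8.** *For every $\varsigma>0$ there is $\sigma_0>0$, depending only on $\varsigma$, with the following property. Let $\alpha=1$, let $f$ be as in Assumption 1, and let $Ax_0>b$. Suppose that the first contact of the free solution is transversal and involves exactly one row, of leverage at most $\sigma_0^2$. Then every sequence $\rho\to\infty$ has a subsequence along which $X^\rho$ converges to the curve that rebounds there by Newton's law, with a coefficient satisfying $|e-e_\star|\le\varsigma$. The convergence is locally uniform before the second contact of that curve.*

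The proof is in Appendix D. Poon and Liang [16] explained failures of inertial ADMM through the spiralling of its iterates. Theorem 8 measures the effect of that spiral over one impact.

As an example, take $f(x)=x$, $x_0=1$ and Nesterov momentum with $r=3$. Let $A=(\sigma,\sqrt{1-\sigma^2})^T$ and $b=(0,-1)^T$. The feasible set is $x\ge0$, the second row is redundant, and $A^TA=1$. The free solution $1-t^2/8$ reaches zero at $t=\sqrt8$. Until the next contact, it continues as

$$X(t)=(1+e)\big(1-8/t^2\big)+1-t^2/8.$$

For small $\sigma$, the objective gap at $t=4$ is $(e-1)/2>8$. The initial gap is $1$, and the bound for the model in [1, Theorem 9(i)] is $1/8$ at that time. If the same feasible set is described with $A=1$, the inclusion (3) is unchanged, but the limit stops at the minimizer at $t=\sqrt8$.

## 5 Conclusion

At a hard constraint, relaxed and accelerated ADMM carries information that its differential inclusion omits. With an invertible constraint matrix, the impact law is deterministic exactly at the resonant values of $\alpha$. At other values it is described by a probability distribution. With a rectangular matrix, even a redundant inequality can turn an inelastic impact into a large energy gain. We have not treated simultaneous contact with several facets, or the random limit far from a minimizer when nondegeneracy fails.

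## A The Restitution Function

Put $\beta=|1-\alpha|$. Call $\psi\in(0,1)$ *regular* if $\bar p_k\ne0$ for all $k\geq1$, $\bar p_k>0$ for large $k$, and $e_\alpha(\psi)>0$. Once $\bar q_k>0$ and $\bar V_k>0$, no further contact occurs. Hence the signs of all $\bar p_k$ are constant near a regular phase, and $e_\alpha$ is affine there. Along with Proposition 3 we prove:

**(R)** *For nonresonant $\alpha$, the regular phases with $e_\alpha'\ne0$ form an open set of full measure. Every interior point of $I_\alpha$ is the value of $e_\alpha$ at such a phase.*

*Proof of Proposition 3 (i).* Here $\beta=\cos^2\theta$. We have $s_{k+1}=\beta(2s_k-s_{k-1})$, with $s_{-1}=-\alpha/\beta$, $s_0=0$ and $s_1=\alpha$. By induction, as long as $\bar p_1,\dots,\bar p_k\le0$,

$$\bar q_k=-\tfrac\beta\alpha\big(\psi s_{k-1}+(1-\psi)s_k\big),\qquad \bar p_{k+1}=-\tfrac1\alpha\big(\psi s_k+(1-\psi)s_{k+1}\big).$$

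Now $s_1,\dots,s_{\ell-1}>0$, $s_\ell\ge0$ and $s_{\ell+1},s_{\ell+2}<0$. So $\bar p_1,\dots,\bar p_\ell\le0$, and each of these steps adds $-\alpha\bar p_k$ to the velocity. The numbers $E_k=-\cos^k\theta\cos k\theta$ satisfy $E_0=-1$ and $E_k-E_{k-1}=s_k$. Therefore

$$\bar V_\ell=\psi E_{\ell-1}+(1-\psi)E_\ell=e_+-\psi s_\ell .$$

If $\bar p_{\ell+1}\ge0$, the contact ends. Otherwise one more step adds $\psi s_\ell-(1-\psi)|s_{\ell+1}|$, and then $\bar p_{\ell+2}>0$. In either case $\bar q$ passes from a nonpositive to a nonnegative value. These values are not both zero, because the linear recursion is invertible. The outgoing velocity is thus positive and stays constant. This proves (9) and $0<e_\alpha\le\cos^\ell\theta<1$.

If $s_\ell=0$, that is, if $\theta=\pi/\ell$, then (9) is constant. Otherwise it consists of two affine pieces, each mapping onto (10), so $\mathcal P_\alpha$ is uniform. Every phase in $(0,1)$ except the break point is regular, which gives (R). □

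*Proof of Proposition 3 (ii).* For $\alpha=1$ we have $\bar q_k=0$ for $k\ge1$. Let $\alpha>1$. From the state $(\bar q,\bar V)=a(\psi,-1)$, with $a>0$ and $\psi\in(0,1)$, one step leads to

$$a\big(\beta(1-\psi),\ \beta-\alpha\psi\big).$$

If $\psi<\beta/\alpha$, the particle leaves with speed $a(\beta-\alpha\psi)$. If $\psi>\beta/\alpha$, it keeps approaching, with speed $a'=a(\alpha\psi-\beta)<a$. After some number $j\ge0$ of free steps its state is $a'(\psi',-1)$, where $\psi'\in[0,1)$ and

$$\psi=h_j(\psi')\equiv\frac{\beta(1+j+\psi')}{\beta+\alpha j+\alpha\psi'}.$$

The intervals $h_j((0,1))$ partition $(\beta/\alpha,1)$ up to a countable set.

Let $H$ be a finite composition of the $h_j$, possibly the identity. It is a Möbius map with nonnegative coefficients, so $|H'|$ is nonincreasing on $[0,1]$. Hence $J_H=H((0,\beta/\alpha))$ occupies at least the fraction $\beta/\alpha$ of $H((0,1))$. The phases outside all $J_H$ therefore have measure at most $(1-\beta/\alpha)^i$ for every $i$, and form a null set.

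The phases in $J_H$ are regular and share one sign pattern. On $J_H$, the function $e_\alpha$ is affine, takes values in $(0,\beta)$, and tends to zero at $H(\beta/\alpha)$. Its slope is thus nonzero. For $H=\mathrm{Id}$ its range is $(0,\beta)$. This proves (ii) and (R). □

## B The Impact Law

Put $v_k=(w_k-w_{k-1})/\epsilon$. Then (7) becomes

$$\tilde v_k=\gamma_kv_k-\alpha\epsilon\nabla f(x_{k+1}),\qquad y_{k+1}=w_k+\epsilon\tilde v_k,\qquad v_{k+1}=\tilde v_k-\alpha u_{k+1}/\epsilon .\tag{12}$$

We call a step *free* if $u_{k+1}=0$. All estimates are for small $\epsilon$ and are uniform over $k\epsilon\le\bar t$, with $\bar t$ fixed.

**Lemma 9.** *We have $v_k=O(1)$, $u_k=O(\epsilon)$ and $x_{k+1}-w_k=O(\epsilon)$. If $\alpha\ge1$, then $w_k\in C$.*

*Proof.* For $\alpha<1$, let $W_k^2=\|v_k\|^2+\alpha\beta\|u_k\|^2/\epsilon^2$. Since $u_{k+1}$ is normal to $C$ at $z_{k+1}$,

$$\langle u_{k+1},w_{k+1}-w_k\rangle\ge\beta\langle u_{k+1},u_{k+1}-u_k\rangle\ge\tfrac\beta2\big(\|u_{k+1}\|^2-\|u_k\|^2\big).$$

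Pairing the last equation of (12) with $v_{k+1}$ gives $W_{k+1}^2\le\|\tilde v_k\|^2+\alpha\beta\|u_k\|^2/\epsilon^2$. Hence

$$W_{k+1}\le W_k+\alpha\epsilon\|\nabla f(x_{k+1})\|.\tag{13}$$

For $\alpha\ge1$, let $W_k=\|v_k\|$. The map $T$ is nonexpansive and fixes the points of $C$, so (13) holds whenever $w_k\in C$.

Let $S_k=\alpha\epsilon\sum_{i=1}^k\|\nabla f(x_i)\|$. As long as (13) has held, we have $\|v_k\|,\|\tilde v_{k-1}\|\le S_k$. Consequently $\|u_k\|\le2\epsilon S_k/\alpha$ and $\|w_k-x_0\|\le\bar tS_k$. Monotonicity and Lipschitz continuity of $\nabla f$ give

$$\|\nabla f(x_{k+1})\|\le\|\nabla f(\hat z_k-\hat u_k)\|\le K(1+S_k).$$

Grönwall's inequality now bounds $S_k$ independently of $\epsilon$.

For $\alpha\ge1$, either $w_k=z_k$ or $w_k=z_k+\beta\|u_k\|\nu(z_k)$, with $z_k$ in a fixed compact part of $\partial C$. So $w_k\in C$ for small $\epsilon$, which closes the induction. The estimate for $x_{k+1}$ follows from its optimality condition. □

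**Lemma 10.** *Let $F(t,\xi)$ be continuous and uniformly Lipschitz in $\xi$. Suppose that, for $k\ge k_0$,*

$$\xi_{k+1}=\xi_k+\epsilon\zeta_{k+1},\qquad\zeta_{k+1}=\gamma_k\zeta_k+\epsilon F(k\epsilon,\xi_k)+o(\epsilon)\big(1+\|\xi_k\|+\|\zeta_k\|\big).$$

*Assume that $(k_0\epsilon,\xi_{k_0},\zeta_{k_0})$ converges, and that either $\lim k_0\epsilon>0$, or $k_0=0$ and $\zeta_0=0$. Then $(\xi_k,\zeta_k)$ converges uniformly to $(Z,\dot Z)$, where $Z$ is the unique solution of $\ddot Z+\dot\eta\dot Z=F(t,Z)$ with the limiting initial data. The same holds with $\gamma_k\equiv1$ and $\eta\equiv0$.*

*Proof.* Grönwall's inequality bounds both sequences, so the interpolants of $\xi_k$ converge along subsequences. The products $\gamma_{j+1}\cdots\gamma_k$ lie in $[0,1]$, and tend to $\exp(\eta(s)-\eta(t))$ when $j\epsilon\to s>0$ and $k\epsilon\to t$. Unrolling the recursion and using dominated convergence shows that, whenever $k\epsilon\to t$, the vector $\zeta_k$ tends to

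$$\dot Z(t)=\exp(\eta(t_0)-\eta(t))\dot Z(t_0)+\int_{t_0}^t\exp(\eta(s)-\eta(t))F(s,Z(s))\,ds.\tag{14}$$

Here $t_0=\lim k_0\epsilon$, and the first term is absent if $t_0=0$. By Grönwall's inequality, this equation has only one solution with the given data. □

*Proof of Theorem 4.*

**Compactness and equation (5).** Lemma 9 gives a subsequence along which $x_k,y_k,z_k,w_k$ converge locally uniformly to one Lipschitz curve $X$ in $C$. All steps are free on an initial time interval, where Lemma 10 applies. After that interval $1-\gamma_k=O(\epsilon)$, so

$$\alpha u_{k+1}/\epsilon=v_k-v_{k+1}+O(\epsilon).$$

If $C$ contains the ball of radius $r_0$ about $x_0$, then $\langle u_k,z_k-x_0\rangle\ge r_0\|u_k\|$. Summing by parts, and using $z_{k+1}-z_k=O(\epsilon)$, we get

$$\frac{\alpha r_0}\epsilon\sum_k\|u_{k+1}\|\le\sum_k\langle v_k-v_{k+1},z_{k+1}-x_0\rangle+O(1)=O(1).$$

So the velocities have uniformly bounded variation, and the measures with mass $\alpha\|u_k\|/\epsilon$ at $k\epsilon$ are bounded. A subsequential limit $\mu$ of these measures vanishes where $X\in\operatorname{int}C$. Since $u_k=-\|u_k\|\nu(z_k)$ whenever $u_k\neq0$, Helly's theorem lets us pass from (12) to (5).

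**Reduction to one dimension.** Fix $t_*$ with $X(t_*)\in\partial C$. Put

$$a=-\langle\nu,\dot X(t_*^-)\rangle\ge0,\qquad a^+=\langle\nu,\dot X(t_*^+)\rangle\ge0.$$

For $k\epsilon$ near $t_*$, define $q_k=\delta(w_k)/\epsilon$, $p_k=\delta(y_k)/\epsilon$ and $V_k=q_k-q_{k-1}$. The map $T$ moves points along normal lines. Together with Taylor's formula, this gives

$$p_{k+1}=q_k+V_k+O(\epsilon),\qquad q_{k+1}=T_1(p_{k+1}),\qquad V_k=\langle\nu(w_k),v_k\rangle+O(\epsilon).\tag{15}$$

We use two consequences of the fact that a free step changes the velocity by $O(\epsilon)$.

- If $k\epsilon\to t$ and $X(t)\in\operatorname{int}C$, then $v_k\to\dot X(t)$.
- If $k\epsilon\to t$, $X(t)\in\partial C$, $q_k\ge0$ and $V_k\to c>0$, then the following steps are free for a fixed positive time. Thus $\delta(X(t+s))=cs+O(s^2)$ as $s\downarrow0$. We call this *escape*.

**The case $a>0$.** The curve $X$ is interior just before $t_*$. By Lemma 10, the iterates follow the free solution until an index $k_*$ with $q_{k_*}\ge0>p_{k_*+1}$, where $k_*\epsilon\to t_*$ and $V_{k_*}\to-a$. Along a subsequence, $q_{k_*}\to a\psi$ with $\psi\in[0,1]$. Since $T_1$ is continuous and positively homogeneous,

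$$(p_{k_*+l},q_{k_*+l},V_{k_*+l})\to a(\bar p_l,\bar q_l,\bar V_l)\quad\text{for each fixed }l\ge1.\tag{16}$$

Taking $l$ large and using escape gives

$$a^+=a\,e_\alpha(\psi)\quad\text{if }\alpha<1\text{ or if }\psi\text{ is regular}.\tag{17}$$

This proves (6) for $\alpha<1$.

For $\alpha\ge1$, put $\tilde V=p_{k+1}-q_k=V_k+O(\epsilon)$. Since $q_k\ge0$, either $V_{k+1}=\tilde V$, or $\tilde V<0$ and $V_{k+1}\in[\tilde V,-\beta\tilde V]$. Hence $\max\{V_k,-\beta V_k\}$ increases by at most $O(\epsilon)$ per step. It follows that $\delta(X(t_*+s))\le\beta as+O(s^2)$. So $a^+\le\beta a$, which is (6).

**The case $a=0$.** Suppose that $a^+>0$. Define $\widetilde W_k\geq0$ by

$$\widetilde W_k^2=V_k^2+\alpha\beta\min\{p_k,0\}^2\quad(\alpha<1),\qquad \widetilde W_k=|V_k|\quad(\alpha\ge1).$$

The proof of (13), applied to (15) on the half-line, gives $\widetilde W_{k+1}\le\widetilde W_k+O(\epsilon)$. At interior times, $\widetilde W_k$ tends to $|\langle\nu(X),\dot X\rangle|$. The times just after $t_*$ are interior. So there is $h>0$ such that, for small $\epsilon$,

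$$\widetilde W_k\ge a^+/2\quad\text{whenever }k\epsilon\in[t_*-h,t_*].\tag{18}$$

Since $a=0$, after shrinking $h$ this interval contains no interior time. Thus $\epsilon q_k\to0$ uniformly on it.

Consider the first half of the interval. If $q_k\ge0$, then $|V_k|\ge a^+/2$ by (18). Escape excludes the positive sign for small $\epsilon$, so $V_k\le-a^+/2$. Therefore $q_k$ cannot pass from negative to nonnegative values, and it is nonnegative for only $o(1/\epsilon)$ initial steps.

For $\alpha\ge1$, this contradicts $q_k\ge0$. For $\alpha<1$, the remaining steps in this half satisfy

$$q_{k+1}=\beta(2q_k-q_{k-1})+O(\epsilon).$$

The characteristic roots have modulus $\sqrt\beta<1$. So $\widetilde W_k=O(\epsilon)$ at the midpoint, contradicting (18). Hence $a^+=0$, and (6) holds. □

## C Dependence on the Penalty

### C.1 Sensitivity of the Phases

Write $N=\sqrt\rho=1/\epsilon$. The phase of the $j$th bounce is

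$$\Psi_j(N)=-q_{k_j}/V_{k_j}\in\mathbb R/\mathbb Z,$$

set to zero if undefined. For a curve $X=X^{\mathbf e}$, let $\nu_i$ be the normal and $a_i$ the incoming normal speed at $\tau_i$. On $[\tau_i,\tau_{i+1}]$, let $Y_i$ solve

$$\ddot Y+\dot\eta\dot Y+\alpha\nabla^2f(X)Y=0,\qquad Y(\tau_i)=0,\quad\dot Y(\tau_i)=\nu_i .$$

Then $\partial X/\partial e_i=a_iY_i$ on this interval. Differentiating $\delta(X(\tau_{i+1}))=0$ gives

$$\frac{\partial\tau_{i+1}}{\partial e_i}=\frac{a_i}{a_{i+1}}\langle\nu_{i+1},Y_i(\tau_{i+1})\rangle .\tag{19}$$

**Lemma 11.** *Let $\psi_1,\dots,\psi_{j-1}$ be regular, and suppose that the coefficients $e_i=e_\alpha(\psi_i)$ form a nondegenerate sequence. Let $N\to\infty$ along a sequence with $\Psi_i(N)\to\psi_i$ for $i<j$.*

*(i) We have $X^\rho\to X^{\mathbf e}$ uniformly on $[0,\tau_j]$. If $\Psi_j(N)$ also tends to a regular phase $\psi_j$, then $e_j^\rho\to e_\alpha(\psi_j)$.*

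*(ii) For each fixed $h\in\mathbb R$,*

$$\Psi_j(N+hN^{1-j})-\Psi_j(N)\to\kappa_jh\ \text{ in }\mathbb R/\mathbb Z,\qquad\kappa_j=\tau_1\prod_{i<j}e_\alpha'(\psi_i)\frac{\partial\tau_{i+1}}{\partial e_i}.$$

*Proof of (i).* Write $X=X^{\mathbf e}$ and $\tau_0=0$. The $i$th *continuation* is the sequence obtained by running (2) from the index $k_{i-1}^+$ with $\Pi$ replaced by the identity. It agrees with the algorithm up to $k_i$ and first leaves $C$ at $k_i+1$.

Assume inductively that $(k\epsilon,w_k,v_k)$ at $k=k_{i-1}^+$ tends to $(\tau_{i-1},X(\tau_{i-1}),\dot X(\tau_{i-1}^+))$. By Lemma 10, the continuation and its velocity converge to the $i$th free arc of $X$, extended beyond $\tau_i$. The continuation does not leave $C$ near $\tau_{i-1}$, by escape or because $x_0$ is interior. Transversality then gives $k_i\epsilon\to\tau_i$ and $V_{k_i}\to-a_i$.

If $\Psi_i(N)$ tends to a regular $\psi_i$, then (16) holds with this phase. Regularity gives $\bar p_l\ne0$. It also gives $\bar V_l\ne0$ whenever $\bar p_l>0$, since otherwise the model would stay at rest. So the signs during the bounce, and its length $l_i=k_i^+-k_i$, are eventually those of the model. Moreover $V_{k_i^+}\to a_ie_\alpha(\psi_i)$. By (12), the tangential velocity changes by $o(1)$ during these steps. This closes the induction.

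*Proof of (ii).* Let $\Delta$ denote the difference, at equal indices, between the run with parameter $N+hN^{1-j}$ and the run with parameter $N$. Then

$$\Delta(\epsilon^2)=-2h\epsilon^{j+2}(1+o(1)),\qquad\Delta\gamma_k=r'h\epsilon^{j+1}(1+o(1))\quad(k\geq1),$$

where $r'=\dot\eta+t\ddot\eta$ equals $0$ for Nesterov momentum and $r$ for heavy ball momentum. Along the $i$th continuations, put

$$\chi_i=\epsilon^{j-i+1},\qquad\xi_k=\Delta w_k/\chi_i,\qquad\zeta_k=(\xi_k-\xi_{k-1})/\epsilon .$$

We show by induction on $i\le j$ that both continuations start at the same index, and that $(\xi_k,\zeta_k)$ converges uniformly to a pair $(Z_i,\dot Z_i)$ with

$$\langle\nu_i,Z_i(\tau_i)\rangle=a_i\kappa_ih.\tag{20}$$

*Free arcs.* Suppose that the initial values of $(\xi,\zeta)$ converge. Then both continuations tend to the same arc of $X$. The optimality condition for $x_{k+1}$ gives

$$\Delta x_{k+1}/\chi_i=\xi_k+O(\epsilon)(1+\|\xi_k\|+\|\zeta_k\|).$$

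Subtract the two copies of $w_{k+1}-w_k=\gamma_k(w_k-w_{k-1})-\alpha\epsilon^2\nabla f(x_{k+1})$ and divide by $\epsilon\chi_i$. Up to an error allowed in Lemma 10, the result is

$$\zeta_{k+1}=\gamma_k\zeta_k+\epsilon\Big[-\alpha\nabla^2f(X)\xi_k+\epsilon^{i-1}h\big(2\alpha\nabla f(X)+r'\dot X\big)\Big].\tag{21}$$

For $i=1$ the initial data vanish. Differentiating (4) shows that the limiting equation is solved by $Z_1=-ht\dot X$. This gives (20) with $\kappa_1=\tau_1$.

*Bounces.* Let $i<j$, so that $\chi_i=o(\epsilon)$. Since $\psi_i$ is regular, the two runs have the same $k_i$, the same signs during the bounce, and the same $k_i^+$. The bounce has boundedly many steps and all updates are Lipschitz. So the differences remain $O(\chi_i)$, and

$$\Delta y_{k+1}=2\Delta w_k-\Delta w_{k-1}+o(\chi_i).$$

If $\bar p_l>0$, both points $y_{k_i+l}$ lie in $C$, where $T$ is the identity. If $\bar p_l<0$, they are at distance of order $\epsilon$ from $C$ and $o(\epsilon)$ from each other. On the segment between them, $T(y)=y-\alpha\delta(y)\nu(y)$ has derivative $I-\alpha\nu_i\nu_i^T+o(1)$.

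Hence the limits $D_l=\lim\Delta w_{k_i+l}/\chi_i$ exist and satisfy

$$D_{-1}=D_0=Z_i(\tau_i),\qquad D_{l+1}=\big(I-\alpha\mathbf 1_{\{\bar p_{l+1}<0\}}\nu_i\nu_i^T\big)(2D_l-D_{l-1}).$$

The tangential part of $D_l$ is constant. The normal part obeys the derivative of (8) with respect to $\psi$, so it equals $a_i\kappa_ih\,\partial\bar q_l/\partial\psi$. Therefore

$$D_{l_i}-D_{l_i-1}=a_i\kappa_ih\,e_\alpha'(\psi_i)\nu_i .$$

On the next scale $\chi_{i+1}=\chi_i/\epsilon$, the initial value of $\xi$ tends to zero and that of $\zeta$ tends to this vector. The forcing term in (21) now vanishes in the limit. So $Z_{i+1}=a_i\kappa_ih\,e'_\alpha(\psi_i)Y_i$, and (19) gives (20) for $i+1$.

*The last arc.* Here $\chi_j=\epsilon$. For bounded $k-k_j$, the two continuations have values of $\delta(w_k)/\epsilon$ that differ by $a_j\kappa_jh+o(1)$. Both sequences decrease by $a_j+o(1)$ per step. Their phases thus differ by $\kappa_jh+o(1)$ modulo one. □

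### C.2 Proof of Theorem 5

*(i).* The impact law follows from Theorem 4 and Proposition 3. For convergence we use Ballard's uniqueness theorem [7]. In the case needed here, it concerns one analytic unilateral constraint with nonvanishing gradient, a force analytic in time, position and velocity, and Newton's law with fixed $e\in[0,1]$. It states that the position and an admissible right velocity at one time determine at most one forward solution with velocity of locally bounded variation.

Two limit trajectories agree near $t=0$ by Lemma 10. If they agree up to a time $t_1>0$, then (5) and (6) give them the same right velocity there. Ballard's theorem, applied locally, extends their agreement beyond $t_1$. So there is only one limit trajectory, and compactness gives convergence.

*(ii).* Choose $N\to\infty$ such that $\Psi_1(N)$ converges, say to $\psi^\circ$. Lemma 11 with $j=1$ gives $\Psi_1(N+h)\to\psi^\circ+\tau_1h$. By (R), we can choose $h$ so that this limit is a regular phase $\psi$ with $e_\alpha(\psi)=e$. By (17), every limit trajectory along $\rho=(N+h)^2$ has first coefficient $e$. □

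### C.3 Proof of Theorem 6

We show by induction on $j\le J$ that $(\Psi_1,\dots,\Psi_j)(N)$ tends in distribution to the uniform law on the torus. By Weyl's criterion and the induction hypothesis, it suffices to prove that $\mathbb E\varphi(N)\to0$ for

$$\varphi=\exp\Big(2\pi\mathrm i\sum_{i\le j}m_i\Psi_i\Big),\qquad m_i\in\mathbb Z,\quad m_j\ne0.$$

Let $\mathcal O$ be the set of $(\psi_1,\dots,\psi_{j-1})$ that are regular, give nondegenerate coefficients, and have $\kappa_j\ne0$. It has full measure by (R) and the hypothesis. Transversal impacts persist under small perturbations, so $\mathcal O$ is open and $\kappa_j$ is continuous on it. For $j=1$ it is a single point.

Given $\varsigma>0$, choose a compact $\mathcal K\subset\mathcal O$ whose interior has measure greater than $1-\varsigma$. By induction, the event

$$B=\{(\Psi_1,\dots,\Psi_{j-1})(N)\in\mathcal K\}$$

has probability at least $1-\varsigma$ for large $R$.

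Fix $h$. In terms of $S=\sqrt{\rho_0}$, the substitution $N\mapsto N+hN^{1-j}$ is $S\mapsto S+hR^{-j/2}S^{1-j}$. This map tends to the identity in $C^1$ on compact subsets of $(0,\infty)$. It therefore changes the law of $S$ by $o(1)$ in total variation, as one sees by approximating the density in $L^1$ by continuous densities of compact support. Thus

$$\mathbb E\varphi(N)=\mathbb E\varphi(N+hN^{1-j})+o(1).$$

By compactness of $\mathcal K$, Lemma 11 (ii) holds uniformly on $B$ as $N\to\infty$, with $\kappa_j$ evaluated at the actual phases. Hence

$$\Big|\mathbb E\varphi(N)-\mathbb E\big[\mathbf 1_B\,\varphi(N)\exp(2\pi\mathrm i\,m_j\kappa_jh)\big]\Big|\le\varsigma+o(1).$$

Averaging over $h\in[0,H]$ and using dominated convergence gives

$$\limsup_{R\to\infty}|\mathbb E\varphi(N)|\le\varsigma+\frac1{\pi H\min_{\mathcal K}|\kappa_j|}.$$

Letting $H\to\infty$ and then $\varsigma\to0$ completes the induction.

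Along any sequence $R\to\infty$, apply Skorokhod's representation theorem to $(1/N,\Psi_1(N),\dots,\Psi_J(N))$. We may then assume that, almost surely, $N\to\infty$ and the phases converge to independent uniform variables $\psi_j$. Lemma 11 (i) gives $e^\rho_j\to e_\alpha(\psi_j)$ almost surely for every $j\le J$. □

### C.4 Proof of Theorem 7

**Localization.** Consider a motion with coefficients in $I_\alpha$. By (5), (6) and the product rule for functions of bounded variation,

$$d\big(\tfrac12\|\dot X\|^2+\alpha f(X)\big)=-\dot\eta\|\dot X\|^2dt+\tfrac12\langle\nu,\dot X(t^+)+\dot X(t^-)\rangle\,d\mu\le0 .$$

The sublevel sets of $f$ on $C$ shrink to $x^\star$. So, for small $U$, the pair $(X,\dot X)$ stays as close to $(x^\star,0)$ as we wish for all time.

We have $\nabla f(x^\star)=\|\nabla f(x^\star)\|\nu(x^\star)$. Hence

$$G\equiv\alpha\langle\nu(X),\nabla f(X)\rangle-\langle\dot X,\nabla^2\delta(X)\dot X\rangle\in[G_-,G_+],$$

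where $G_\pm>0$ are as close to $\alpha\|\nabla f(x^\star)\|$ as we wish. Choose $U$ so that

$$\vartheta\equiv(\max I_\alpha)\sqrt{G_+/G_-}<1 .$$

**Flights.** A flight is a maximal time interval on which $X$ is interior. There $q=\delta(X)$ satisfies $\ddot q+\dot\eta\dot q=-G$, so $\exp(\eta)\dot q$ is strictly decreasing. A flight that starts on $\partial C$ must therefore start with normal speed $c>0$.

Its ascent lasts at most $c/G_-$ and reaches a height of at most $c^2/(2G_-)$. During the descent, $\frac12\dot q^2+G_+q$ is nonincreasing, so $|\dot q|\le c\sqrt{G_+/G_-}$. At a time $t$ that is $s$ units after the apex, both choices of $\eta$ give

$$|\dot q(t)|\ge G_-\int_{t-s}^t\exp(\eta(t')-\eta(t))\,dt'\ge\frac{G_-\min\{s,1\}}{1+r}.$$

This lower bound also applies to the initial flight. So every flight ends in finite time with an impact. For small $U$, successive impacts satisfy

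$$a_{j+1}\le\vartheta a_j,\qquad\tau_{j+1}-\tau_j\le Ka_j,\tag{22}$$

where $K$ stays bounded as $U$ shrinks.

**Proof of (i).** Let $\tau_\infty=\lim\tau_j$, or let $\tau_\infty=\tau_j$ if $e_j$ is the first zero coefficient. By (22), $\tau_\infty$ is finite. By (6), $q(\tau_\infty)=\dot q(\tau_\infty^+)=0$.

Suppose a flight starts at a time $t'\ge\tau_\infty$. Its initial normal speed is positive, so $t'>\tau_\infty$. By (6), the time $t'$ ends an earlier flight, which also starts at or after $\tau_\infty$. Repeating this gives an infinite backward chain of flights, in which each initial normal speed is at most $\vartheta$ times that of its predecessor. This contradicts the boundedness of $\dot X$.

Thus $q\equiv0$ after $\tau_\infty$. Differentiating $\langle\nu(X),\dot X\rangle=0$ gives $d\mu=G\,dt$. Then (5) is a differential equation with locally Lipschitz right-hand side, which proves uniqueness.

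Conversely, given $\mathbf e$, concatenate the flights. The same estimates apply. The velocity jumps are summable, so the velocity has a tangential limit at $\tau_\infty$. Continue by (5) with $d\mu=G\,dt$. This equation preserves $q\equiv0$ and does not increase the energy, so its solution is global and has $G>0$. The resulting curve is the required motion.

**Proof of (ii).** This follows from (i) and Theorem 4.

**Proof of (iii).** We first verify nondegeneracy when all $e_j$ are positive. Let $L$ be the Lipschitz constant of $\nabla f$. By (22), we can shrink $U$ so that, for all $j$,

$$\alpha L(\tau_{j+1}-\tau_j)^2\le\tfrac12,\qquad\langle\nu_j,\nu_{j+1}\rangle\ge\tfrac12.$$

Put $\Theta=\int_{\tau_j}^{\tau_{j+1}}\exp(\eta(\tau_j)-\eta(s))\,ds$. Integrating (14) for $Y_j$ gives $\sup\|Y_j\|\le\Theta+\frac14\sup\|Y_j\|$, and then $\|Y_j(\tau_{j+1})-\Theta\nu_j\|\le\Theta/3$. So (19) is positive.

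The proof of Theorem 6 now applies for every $J$. Using Skorokhod's theorem on the countable product of circles, we may assume that all phases converge almost surely to independent uniform variables $\psi_j$. Put $e_j=e_\alpha(\psi_j)$. By Lemma 11 (i), every limit trajectory along this sequence agrees with $X^{\mathbf e}$ up to each $\tau_j$. By Theorem 4 and part (i), it equals $X^{\mathbf e}$. Hence $X^\rho\to X^{\mathbf e}$ almost surely in this representation. □

## D Linear Inequalities

*Proof of Theorem 8.* A linear change of variables gives $A^TA=I$. The row $i$ involved in the impact is then $\sigma\nu^T$, with $\|\nu\|=1$. While the other constraints are inactive, only the $i$th entry of $u_k$ can be nonzero. Call it $-\lambda_k$, and put $d_{k+1}=\lambda_{k+1}-\hat\lambda_k$. The vector $z_k-Ax_k$ has $i$th entry $d_k$ and all other entries zero. So (2) becomes

$$\begin{aligned}
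x_{k+1}+\epsilon^2\nabla f(x_{k+1})&=\hat x_k+\sigma(\hat\lambda_k+\hat d_k)\nu,\\
\lambda_{k+1}&=\max\{0,\ \hat\lambda_k-\sigma\langle\nu,x_{k+1}\rangle+b_i\}.
\end{aligned}$$

Lemma 10 applies until the first contact. Let $a$ be the incoming normal speed, and shift the index so that $\lambda_1$ is the first nonzero multiplier. Divide both $\langle\nu,x_k\rangle-b_i/\sigma$ and $\lambda_k$ by $a\epsilon$. Along a subsequence, and for each fixed $k$, these quantities converge to the solution $(q_k,\lambda_k)$ of

$$\begin{aligned}
q_{k+1}-2q_k+q_{k-1}&=\sigma(2\lambda_k-\lambda_{k-1}+2d_k-d_{k-1}),\\
\lambda_{k+1}&=\max\{0,\ 2\lambda_k-\lambda_{k-1}-\sigma q_{k+1}\},\\
d_{k+1}&=\lambda_{k+1}-2\lambda_k+\lambda_{k-1}.
\end{aligned}\tag{23}$$

The initial data are $q_{-1}=\psi+1$ and $q_0=\psi$ for some $\psi\in[0,1]$, with $\lambda_k=d_k=0$ for $k\le0$. This system depends only on $\sigma$ and $\psi$. We study it as $\sigma\to0$.

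First omit the maximum, so that $d_k=-\sigma q_k$ for $k\ge1$. Apply Lemma 10 with step $h=\sqrt\sigma$ and no damping. Uniformly in $\psi$, the pair $(hq_k,h\lambda_k)$ and its difference quotients converge, at $t=kh$, to the solution of

$$\ddot Q=\Lambda,\qquad\ddot\Lambda=-Q,\qquad Q(0)=\Lambda(0)=\dot\Lambda(0)=0,\quad\dot Q(0)=-1 .$$

With $s=t/\sqrt2$, this solution is

$$Q=-\frac{\cosh s\sin s+\sinh s\cos s}{\sqrt2},\qquad\Lambda=\frac{\cosh s\sin s-\sinh s\cos s}{\sqrt2}.$$

Its derivatives are $\dot Q=-\cosh s\cos s$ and $\dot\Lambda=\sinh s\sin s$. So $\Lambda>0$ for $0<s<s_\star$, and $\Lambda$ has a simple zero at $s_\star$. There $Q>0$ and $\dot Q=e_\star$.

On a fixed initial interval of $t$, the sequence $q_k$ decreases from $q_1=\psi-1\le0$. The second differences of $\lambda_k$ are then nonnegative, so $\lambda_k\ge0$ there. Beyond that interval, uniform convergence controls the sign. The maximum in (23) therefore first acts at an index $K$ with

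$$Kh\to\sqrt2\,s_\star,\qquad q_K>0,\qquad q_K-q_{K-1}\to e_\star.$$

The increments of the sequence without the maximum are bounded, and its $K$th multiplier is negative. Thus $\lambda_{K-1},\lambda_{K-2}=O(1)$.

In (23) we now have $\lambda_K=0$, and $\lambda_k$ stays zero as long as $q_k>0$. The next three steps change the velocity by $O(\sigma)$, and later steps do not change it. So $q_k$ remains positive, and the final velocity is $e=e_\star+o(1)$, uniformly in $\psi$. This determines $\sigma_0$.

Now fix $\sigma\le\sigma_0$ and let $\epsilon\to0$ along the subsequence. The bounce takes boundedly many steps and stays within $O(\epsilon)$ of the impact point, so the other constraints remain inactive. From $K$ onward, the second argument of the maximum in (23) is strictly negative. The algorithm therefore also returns to free steps, with normal velocity tending to $ea$ and tangential velocity changed by $o(1)$. Lemma 10 gives convergence until the next contact. □
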